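\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Approximate duals of exponential families with finite support:
a sharp dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an exponential family has a dual measure, the large deviation rate function
of its posterior distributions is that of the maximum likelihood estimator in a
second model. For full exponential families with finite support we determine when
this survives up to a constant factor. The second model may be any i.i.d.\ model
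whose densities are continuous in the parameter and locally dominated. Such a
model exists if and only if every non-empty intersection of the support with a
half-space spans a face of its convex hull. Otherwise the best factor, over the
mean values at distance at least $\delta$ from the boundary, has exact order
$\sqrt{\log(1/\delta)}$. This already happens with four outcomes. A hierarchical
log-linear model admits a constant factor if and only if it is decomposable. For
a connected decomposable model with $k$ maximal cliques and at least three levels
per variable, the best factor lies between $0.41\sqrt k$ and $\sqrt k$.
\end{abstract}

\section{Introduction}

A sequence $\{\phi_n\}$ of probability measures on a metric space obeys the Large
Deviation Principle (LDP) with a lower semi-continuous rate function $I$ when
$$
\limsup_{n\to\infty}\frac1n\log\phi_n(E)\le-\inf_EI,\qquad
\liminf_{n\to\infty}\frac1n\log\phi_n(U)\ge-\inf_UI
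$$
for all closed sets $E$ and all open sets $U$ (see Dembo and Zeitouni, 1998).
Statistics offers two basic sequences of this kind, the laws of an estimator and
the posterior distributions. On a finite alphabet both are governed by the
Kullback-Leibler (KL) divergence $D(P\|Q)=\int\log(dP/dQ)\,dP$. If $P_0$ is the
true law, the Sanov theorem gives the rate $D(\cdot\|P_0)$ for the Maximum
Likelihood Estimator (MLE), while the inverse Sanov theorem of Ganesh and
O'Connell (1999) gives the rate $D(P_0\|\cdot)$ for the posteriors.

Macci and Piccioni (2021) extended the second result to regular exponential
families $\{P_a\}$, which we index by the mean $a$. If the sample means tend to a
point $a$ in the support of the prior, the posteriors obey on that support the LDP
with rate function $J_a(b)=D(P_a\|P_b)$. In their Corollary 4.1 they also showed
that this Bayesian rate is sometimes a frequentist rate for a different model.
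Suppose that the convex conjugate $\kappa^*$ of the cumulant generating function
is again a cumulant generating function, that of a so-called \emph{dual measure}.
If $\{Q_a\}$ is the exponential family generated by the dual measure, and $I_a$ is
the rate function of its MLE under $Q_a$, then
\begin{equation}\label{exact}
J_a(b)=D(Q_b\|Q_a)=I_a(b).
\end{equation}

The existence of dual measures was studied by Letac (2022), who found one for the
multinomial family and showed that some classical families have none. Recently
Yahata (2026) determined, for the simple quadratic families, all the multiples of
$\kappa^*$ that are cumulant generating functions. The negative results in these
papers say that a specific function is not a Laplace transform. They leave open
whether \eqref{exact} can be rescued by using a model $\{Q_a\}$ that is not an
exponential family, or by accepting an error of a constant factor.

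Our aim is to answer this question, with both relaxations allowed at once, for
every full exponential family with finite support $A$. We look for an i.i.d.\
model, on any sample space, whose MLE has a rate function between $J_a/L$ and
$LJ_a$. Its densities are only required to be continuous in the parameter and
locally dominated. We call such a model an \emph{$L$-dual}. We prove that an
$L$-dual exists, for some $L$, exactly when every non-empty intersection of $A$
with a half-space has the same affine hull as a face of the convex hull of $A$.
When this fails, the best $L$ over the means at distance at least $\delta$ from
the boundary has order $\sqrt{\log(1/\delta)}$. No other order of growth occurs.
The smallest family of the second kind lives on the vertices of a triangle and
one interior point.

Among hierarchical log-linear models the criterion singles out the decomposable
ones. Thus the posterior rate function of the Ising model on three mutually
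adjacent sites is not comparable to the MLE rate function of any model as above.
For connected decomposable models with at least three levels per variable, we find
the best $L$ up to a factor smaller than $2.5$: it is the square root of the
number of maximal cliques.

The lower bounds start from estimates of error probabilities by Hellinger
integrals, in the manner of Chernoff (1952). The obstruction is then the triangle
inequality for the Hellinger distance in the unknown model, which forces the
second differences of $\kappa^*$ to be at most linear in the step. Triangle
inequalities for second differences of convex functions were studied, for other
purposes, by Chen et al.\ (2008) and Acharyya et al.\ (2013). The bounded duals
combine the Landau law, used by Letac (2022) for the multinomial family, with the
potential attached to a polytope by Guillemin (1994). For Delzant polytopes that
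potential describes the boundary behaviour of all smooth toric K\"ahler metrics;
see Fujita (2023) for an account in terms of divergences. Here the polytope and
the support are arbitrary, and we decide when $\kappa^*$ and Guillemin's potential
have comparable Hessians.

The paper is organized as follows. Section \ref{sec:main} states the dichotomy
and proves the lower bound. Section \ref{sec:upper} gives the matching
constructions. Hierarchical models are treated in Section \ref{sec:hier}. In
Section \ref{sec:exact} we drop the finiteness of the support and show that a
dual measure is necessary for both equalities in \eqref{exact} to hold.

\section{The main result}\label{sec:main}

We first fix the notation, referring to Barndorff-Nielsen (1978) for the standard
facts. Let $\lambda$ be a $\sigma$-finite Borel measure on $\R^d$, not carried by
an affine hyperplane. We assume that $\lambda$ is \emph{regular}: the set where
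$\kappa(\theta)=\log\int e^{\theta\cdot x}\lambda(dx)$ is finite is non-empty and
open. Let $C$ be the closed convex hull of the support of $\lambda$, and let $M_0$
be its interior. The member of the exponential family with mean $a\in M_0$ is
denoted by $P_a$. Its natural parameter is $\theta(a)=\nabla\kappa^*(a)$, whose
norm diverges as $a$ tends to a point of $\partial C$. Its covariance matrix
$V(a)$ is the inverse of the Hessian of $\kappa^*$ at $a$. The posterior rate
function is the Bregman divergence of $\kappa^*$, that is
$$
J_a(b)=D(P_a\|P_b)=\kappa^*(a)-\kappa^*(b)-(a-b)\cdot\nabla\kappa^*(b).
$$
For $0<t<1$ put $a_t=(1-t)a+tb$ and
$$
\Delta_t(a,b)=(1-t)\kappa^*(a)+t\kappa^*(b)-\kappa^*(a_t),\qquad
\Delta=\Delta_{1/2}.
$$
Expanding both sides shows that
\begin{equation}\label{bary}
(1-t)J_a(m)+tJ_b(m)=\Delta_t(a,b)+J_{a_t}(m),\qquad m\in M_0.
\end{equation}

\begin{definition}\label{def:dual}
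Let $M\subset M_0$ be convex and let $L\ge1$. An $L$-dual on $M$ consists of
probability measures $\{Q_a,a\in M\}$ on some measurable space, and of $M$-valued
estimators $T_n$ based on $n$ i.i.d.\ observations, with the following
properties. For each $a\in M$, the laws of $T_n$ under $Q_a^n$ obey the LDP on $M$
with a rate function $I_a$ such that
$$
L^{-1}J_a(b)\le I_a(b)\le LJ_a(b),\qquad b\in M.
$$
Moreover at least one of these two conditions holds.
\begin{itemize}
\item[(ML)] The $Q_a$ have densities $q_a(x)$, continuous in $a$, with respect to
a $\sigma$-finite measure $\omega$. Each point of $M$ has a neighbourhood $U$ in
$M$ such that $\sup_{m\in U}q_m$ is $\omega$-integrable. The estimator $T_n$
maximizes the likelihood over $M$, almost surely under each $Q_a^n$.
\item[(KL)] $D(Q_b\|Q_a)\le LJ_a(b)$ for all $a,b\in M$.
\end{itemize}
We write $\mathcal L(M)$ for the infimum of such $L$, with $\inf\emptyset=\infty$.
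\end{definition}

The regularity in (ML) is of the type introduced by Wald (1949). It ties the
likelihood to the measures $Q_a$, which determine their densities only up to null
sets. It holds for all continuous models on a finite set, and for all continuously
parametrized subfamilies of regular exponential families. The alternative (KL)
relaxes the first equality in \eqref{exact} instead, and allows any estimator with
no regularity at all. Our lower bounds hold under either condition, and our
constructions satisfy both.

Until the end of Section \ref{sec:hier}, except in Lemma \ref{lem:hell}, the
support $A$ of $\lambda$ is finite. Then $C$ is a polytope, which we count among
its own faces, and we write $p_a(x)=P_a(\{x\})$. For $\delta>0$ we consider the
compact convex set
$$
M_\delta=\{a\in C:\dist(a,\partial C)\ge\delta\}.
$$
The letters $c$ and $K$ denote positive constants that depend only on $\lambda$
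and may change at each occurrence.

\begin{definition}
The set $A$ has the half-space property if, for all $u\in\R^d$ and $t\in\R$, the
set $\{x\in A:u\cdot x\ge t\}$ is either empty or has the same affine hull as some
face of $C$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\lambda$ have finite support $A$.
\begin{itemize}
\item[a.] If $A$ has the half-space property, then
$\mathcal L(M_0)\le K$ and $\mathcal L(M_\delta)\le K$ for every non-empty
$M_\delta$.
\item[b.] Otherwise $\mathcal L(M_0)=\infty$ and, for all sufficiently small
$\delta>0$,
$$
c\sqrt{\log(1/\delta)}\le\mathcal L(M_\delta)\le K\sqrt{\log(1/\delta)}.
$$
\end{itemize}
All the upper bounds are achieved by duals satisfying both (ML) and (KL).
\end{theorem}

The lower bound requires four lemmas. Given an $L$-dual, take densities of $Q_a$
and $Q_b$ with respect to any measure dominating both, and set
$$
Z_t(a,b)=\int q_a^{1-t}q_b^t,\qquad H(a,b)=\sqrt{1-Z_{1/2}(a,b)}.
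$$
Thus $H(a,b)$ is the Hellinger distance between $Q_a$ and $Q_b$, and it satisfies
the triangle inequality.

\begin{lemma}\label{lem:hell}
Let $\lambda$ be any regular measure. For every $L$-dual on $M$, all $a,b\in M$
and $0<t<1$,
\begin{equation}\label{sandwich}
\Delta_t(a,b)\le-L\log Z_t(a,b),\qquad H^2(a,b)\le LJ_a(b).
\end{equation}
\end{lemma}

\begin{proof}
Assume $a\ne b$, fix a positive integer $N$ and put $\eta=\Delta_t(a,b)/N$. The
set $M$ is covered by the relatively closed sets
$$
E_j=\{j\eta\le(1-t)J_a\le(j+1)\eta\}\quad(0\le j<N),\qquad
E_N=\{(1-t)J_a\ge N\eta\}.
$$
On each $E_j$ we have $(1-t)J_a\ge j\eta$ and, by \eqref{bary},
$tJ_b\ge(N-j-1)\eta$. H\"older's inequality and the upper bound of the LDP give
$$
Z_t(a,b)^n\le\sum_{j=0}^NQ_a^n(T_n\in E_j)^{1-t}\,Q_b^n(T_n\in E_j)^t
\le e^{-n(N-1)\eta/L+o(n)}.
$$
Letting $n\to\infty$ and then $N\to\infty$ proves the first inequality.

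Since $H^2\le-\log Z_{1/2}$, it remains to show that
$-\log Z_{1/2}(a,b)\le LJ_a(b)$. Under (KL) this follows from Jensen's inequality,
which gives $-2\log Z_{1/2}(a,b)\le D(Q_b\|Q_a)$. Under (ML), let $U$ be an open
neighbourhood of $b$ in $M$ and let $g_U=\sup_{m\in U}q_m$. On the event
$\{T_n\in U\}$ we have $\prod_iq_a(x_i)\le\prod_ig_U(x_i)$ almost surely, so that
$$
Q_a^n(T_n\in U)\le\Big(\int\sqrt{q_ag_U}\,d\omega\Big)^n.
$$
The lower bound of the LDP yields $-\log\int\sqrt{q_ag_U}\,d\omega\le I_a(b)$. As
$U$ shrinks to $b$ the integral tends to $Z_{1/2}(a,b)$ by dominated convergence.
\end{proof}

Next we estimate $V^{-1}$. Call $m\in M_0$ \emph{generic} if the numbers
$\theta(m)\cdot x$, $x\in A$, are distinct. Such points are dense. For generic $m$
let $y_0$ maximize $\theta(m)\cdot x$ over $A$. For $k=1,\ldots,d$ let $y_k$
maximize it over $A\setminus S_{k-1}$, where $S_k=\aff\{y_0,\ldots,y_k\}$. By
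construction
\begin{equation}\label{flag}
S_k=\aff\{x\in A:\theta(m)\cdot x\ge\theta(m)\cdot y_k\}.
\end{equation}
Let $W$ be the union of the finitely many hyperplanes spanned by points of $A$.

\begin{lemma}\label{lem:flag}
If $m$ is generic and $v=\sum_{k=1}^dv_k(y_k-y_0)$, then
\begin{equation}\label{flagbounds}
P_m(A\setminus S_{k-1})\le Kp_m(y_k)\quad(1\le k\le d),\qquad
v\cdot V(m)^{-1}v\le K\sum_{k=1}^d\frac{v_k^2}{p_m(y_k)}.
\end{equation}
Moreover, for all $m\in M_0$ and $v\in\R^d$,
\begin{equation}\label{wall}
\dist(m,W)\;v\cdot V(m)^{-1}v\le K|v|^2.
\end{equation}
\end{lemma}

\begin{proof}
If $x,y\in A$ and $\theta(m)\cdot x\le\theta(m)\cdot y$, then
$p_m(x)\le Kp_m(y)$. This gives the first bound, and also $p_m(y_0)\ge c$. In the
order of symmetric matrices,
$$
V(m)=\frac12\sum_{x,y\in A}p_m(x)p_m(y)(x-y)(x-y)^T
\ge c\sum_{k=1}^dp_m(y_k)(y_k-y_0)(y_k-y_0)^T,
$$
and the second bound follows by inversion. Finally, for each $k\ge1$,
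$$
\dist(m,W)\le\dist(m,S_{d-1})\le KP_m(A\setminus S_{d-1})\le Kp_m(y_k),
$$
while $|v_k|\le K|v|$ because only finitely many bases occur. This proves
\eqref{wall} for generic $m$, and by continuity for all $m$.
\end{proof}

Fix once and for all a closed ball $B\subset M_0$ of positive radius.

\begin{lemma}\label{lem:holder}
Every $L$-dual on a convex set $M\supset B$ satisfies
$$
H^2(a,b)\le KL|a-b|,\qquad a,b\in M.
$$
\end{lemma}

\begin{proof}
Let $a\neq b$ and $\varepsilon=|a-b|/\mathrm{diam}(C)$. The ball
$(1-\varepsilon)a+\varepsilon B$ lies in $M$. By a comparison of volumes, it
contains a point $o$ with $\dist(o,W)\ge c\varepsilon$. Clearly
$|o-a|+|o-b|\le K\varepsilon$.

Put $m_r=a+r(o-a)$. Divide the segment from $a$ to $o$ into equal parts, apply the
second inequality in \eqref{sandwich} to each, and use the triangle inequality.
As the mesh tends to zero, Taylor's formula and \eqref{wall} give
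$$
H(a,o)\le\sqrt L\int_0^1\sqrt{(o-a)\cdot V(m_r)^{-1}(o-a)}\,dr
\le K\sqrt L\,\varepsilon\int_0^1\frac{dr}{\sqrt{\dist(m_r,W)}}.
$$
Every affine function $g$ with $g(1)\neq0$ satisfies
$\int_0^1|g(r)|^{-1/2}dr\le4|g(1)|^{-1/2}$. Indeed, if $|g'|\le|g(1)|/2$ then
$|g|\ge|g(1)|/2$ on $[0,1]$, and otherwise the integral is at most
$2\sqrt2\,|g'|^{-1/2}$. Applying this to the signed distance of $m_r$ from each
hyperplane of $W$, and summing, we get $H(a,o)\le K\sqrt{L\varepsilon}$. The same
argument bounds $H(b,o)$, and the triangle inequality ends the proof.
\end{proof}

The last lemma locates large second differences of $\kappa^*$.

\begin{lemma}\label{lem:bad}
Suppose that $A$ lacks the half-space property. For all small $\delta>0$ there are
$a,b\in M_\delta$ such that
$$
0<|a-b|\le\delta^c,\qquad\Delta(a,b)\ge c\,|a-b|\log(1/\delta).
$$
\end{lemma}

\begin{proof}
Let $A'=\{x\in A:u\cdot x\ge t\}$ be a non-empty set whose affine hull $S$ is not
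that of a face. Let $z$ be the barycentre of $A'$. The face which has $z$ in its
relative interior contains $A'$, so its affine hull strictly contains $S$. Hence
there are a vector $v$ and an affine function $h$ such that
$$
z\pm v\in C,\qquad h=0\ \text{on}\ S,\qquad\nabla h\cdot v=1.
$$
Put
$$
t_0=\max_{A}u\cdot x,\quad t_1=\min_{A'}u\cdot x,\quad
t_2=\max_{A\setminus A'}u\cdot x,\quad t_3=\min_{A}u\cdot x.
$$
Here $A'\ne A$, since $C$ is a face. Also $t_0\ne t_1$, since otherwise $A'$ would
span the face on which $u\cdot x$ is maximal. Thus $t_0>t_1>t_2\ge t_3$.

Let $s=\log(1/\delta)/(2(t_0-t_3))$ and $m=\nabla\kappa(su)$. Then
\begin{equation}\label{masses}
ce^{-s(t_0-u\cdot x)}\le p_m(x)\le Ke^{-s(t_0-u\cdot x)},\qquad x\in A.
\end{equation}
Take $\varepsilon=ce^{-s(t_0-t_1)}$, with $c$ so small that $P_m$ dominates
$2\varepsilon$ times the uniform law on $A'$. Then
$m\in2\varepsilon z+(1-2\varepsilon)C$, whence $m\pm2\varepsilon v\in C$. We choose
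$$
a=m+\varepsilon v,\qquad b=m-\varepsilon v.
$$
By \eqref{masses}, $P_m$ also dominates $c\sqrt\delta$ times the uniform law on
$A$, whose mean lies in $M_0$. The distance from $\partial C$ is concave and
non-negative on $C$. It is therefore at least $c\sqrt\delta$ at $m$, and at least
half as much at $a$ and $b$. So for small $\delta$ we have $a,b\in M_\delta$, and
also $|a-b|=2\varepsilon|v|\le\delta^c$.

Since $h$ vanishes on $A'$, \eqref{masses} gives
$P_m(h\ne0)\le K\varepsilon e^{-s(t_1-t_2)}$. With
$\tau=s(t_1-t_2)/\max_A|h|$ it follows that
$\log\int e^{\pm\tau h}dP_m\le K\varepsilon$. We now use \eqref{bary} and the
entropy inequality $D(P\|P_m)\ge\int f\,dP-\log\int e^fdP_m$, with
$f=\pm\tau h$:
$$
2\Delta(a,b)=D(P_a\|P_m)+D(P_b\|P_m)
\ge\tau h(a)-\tau h(b)-K\varepsilon=(2\tau-K)\varepsilon.
$$
As $\tau$ is a fixed positive multiple of $\log(1/\delta)$, the lemma follows.
\end{proof}

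\paragraph{Proof of the lower bounds in Theorem \ref{th:main}.}
Let $\delta$ be small, in particular such that $B\subset M_\delta$. Consider an
$L$-dual on $M_\delta$ or on $M_0$. We claim that $L^2\ge c\log(1/\delta)$, and to
prove it we may assume $L^2\le\log(1/\delta)$. For the points $a,b$ of Lemma
\ref{lem:bad}, Lemma \ref{lem:holder} gives
$H^2(a,b)\le K\delta^c\sqrt{\log(1/\delta)}\le1/2$. Therefore, by
\eqref{sandwich},
$$
c\,|a-b|\log(1/\delta)\le\Delta(a,b)\le-L\log\big(1-H^2(a,b)\big)
\le2LH^2(a,b)\le KL^2|a-b|.
$$
This proves the claim. For a dual on $M_0$ it holds for all small $\delta$, which
is impossible. \hfill$\square$

\begin{example}\rm
The half-space property always holds when $d=1$, and when $A$ is the vertex set of
a simplex. Let $d=2$. At a vertex of $C$ choose affine coordinates in which the
vertex is the origin, and the nearest points of $A$ on the two adjacent edges are
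$(1,0)$ and $(0,1)$. The property fails if and only if, for some vertex, $A$ meets
the open triangle $\{x_1>0,\ x_2>0,\ x_1+x_2<1\}$.

Indeed, failure means that some half-plane cuts out of $A$ a set spanning a line
which is not the line of an edge. This set contains a vertex where the defining
linear form is maximal. In the coordinates of that vertex the half-plane is
$\{\alpha x_1+\beta x_2\le t\}$ with $\alpha,\beta\ge0$. It contains some
$z\in A$ with positive coordinates, but neither $(1,0)$ nor $(0,1)$. So
$\alpha z_1+\beta z_2<\min(\alpha,\beta)$, and $z_1+z_2<1$. Conversely, given such
a $z$, take $(\alpha,\beta)$ near $(1,1)$ so that $\alpha x_1+\beta x_2$ is
injective on $A$. Its two smallest values occur at the origin and at a point off
the axes, and these two points do not span a face.

In particular Theorem \ref{th:main} b.\ applies to
$$
\lambda=\delta_{(0,0)}+\delta_{(3,0)}+\delta_{(0,3)}+\delta_{(1,1)},
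$$
and to no measure with fewer than four atoms.
\end{example}

\section{Construction of approximate duals}\label{sec:upper}

In this section we prove the upper bounds. We begin with duals that are natural
exponential families. The computation of the rate function in the next lemma is
that of Theorem 3.2 in Macci and Piccioni (2021). We repeat it because our
families need not be regular.

\begin{lemma}\label{lem:nef}
Let $\tilde\lambda$ be a measure on $\R^d$ whose cumulant generating function
$\tilde\kappa$ is finite on $M_0$. Suppose that
$G_a(b)=\tilde\kappa(a)-\tilde\kappa(b)-(a-b)\cdot\nabla\tilde\kappa(b)$ satisfies
$$
L^{-1}J_a(b)\le G_a(b)\le LJ_a(b),\qquad a,b\in M_0.
$$
Let $M$ be $M_0$ or a non-empty $M_\delta$. Then the laws
$Q_a(dx)=e^{a\cdot x-\tilde\kappa(a)}\tilde\lambda(dx)$, $a\in M$, with their MLE,
form an $L$-dual satisfying (ML) and (KL).
\end{lemma}

\begin{proof}
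We have $D(Q_b\|Q_a)=G_a(b)$, which gives (KL). When $a$ ranges over a simplex
contained in $M_0$, the density of $Q_a$ is bounded by a multiple of the sum of
the densities at the vertices. This gives the domination in (ML).

The function $\tilde\kappa$ is strictly convex on $M_0$. It is bounded there,
because $J_a(b)$ is bounded in $a$ for fixed $b$. As $b\to\partial C$ we have
$\min_xp_b(x)\to0$, hence $G_a(b)\to\infty$ and
$|\nabla\tilde\kappa(b)|\to\infty$. Since $M_0$ is bounded, $\nabla\tilde\kappa$
is a homeomorphism of $M_0$ onto $\R^d$ (Rockafellar, 1970, Theorem 26.5). So
$m\mapsto m\cdot x-\tilde\kappa(m)$ has a unique maximizer $\varphi(x)$ in $M$,
continuous in $x\in\R^d$, when $M=M_0$. For $M=M_\delta$ the same holds by
compactness and strict concavity.

The MLE is $\varphi$ evaluated at the sample mean. By Cram\'er's theorem and the
contraction principle (Dembo and Zeitouni, 1998, Corollary 6.1.6 and Theorem
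4.2.1) it obeys the LDP with rate function
$$
I_a(b)=\inf_{\varphi(x)=b}\ \sup_{m\in\R^d}
\{(m-a)\cdot x-\tilde\kappa(m)+\tilde\kappa(a)\}.
$$
The choice $x=\nabla\tilde\kappa(b)$ gives $I_a(b)\le G_a(b)$. If $\varphi(x)=b$,
then $(b-a)\cdot(x-\nabla\tilde\kappa(b))\ge0$ by the convexity of $M$, and the
choice $m=b$ gives the reverse inequality.
\end{proof}

Let $\psi(r,s)=r\log(r/s)-r+s$ for $r,s>0$.

\begin{lemma}\label{lem:landau}
Let $\ell_1,\ldots,\ell_N$ be affine functions, positive on $M_0$, and suppose
that for some $0<\alpha\le\beta$
\begin{equation}\label{compare}
\alpha J_a(b)\le\sum_{i=1}^N\psi(\ell_i(a),\ell_i(b))\le\beta J_a(b),
\qquad a,b\in M_0.
\end{equation}
Then there is a measure $\tilde\lambda$ as in Lemma \ref{lem:nef} with
$L=\sqrt{\beta/\alpha}$.
\end{lemma}

\begin{proof}
Since $\psi$ is homogeneous of degree one, after dividing the $\ell_i$ by
$\sqrt{\alpha\beta}$ we may assume $\alpha=1/L$ and $\beta=L$. There is a random
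variable $Y$, the opposite of a Landau variable, with
$\log\mathbb Ee^{sY}=s\log s-s$ for $s>0$ (Letac, 2022, Proposition 7). Take
independent copies $Y_1,\ldots,Y_N$ and define
$$
\tilde\lambda(E)=\mathbb E\Big[e^{\sum_i\ell_i(0)Y_i}\,
\mathbf 1_E\Big(\sum_iY_i\nabla\ell_i\Big)\Big].
$$
On $M_0$ we get $\tilde\kappa=\sum_i(\ell_i\log\ell_i-\ell_i)$, whose Bregman
divergence is the sum in \eqref{compare}.
\end{proof}

In the rest of this section $\ell_1,\ldots,\ell_N$ are the signed distances from
the hyperplanes of the facets of $C$, taken positive on $M_0$. Then
$\sum_i\ell_i\log\ell_i$ is Guillemin's potential, up to normalization.

\begin{proposition}\label{prop:guillemin}
If $A$ has the half-space property, these functions satisfy \eqref{compare} for
some $\alpha,\beta>0$.
\end{proposition}

\begin{proof}
By Taylor's formula with integral remainder it suffices to compare the Hessians,
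that is, to prove
\begin{equation}\label{hess}
c\;v\cdot V(m)^{-1}v\le\sum_{i=1}^N\frac{(\nabla\ell_i\cdot v)^2}{\ell_i(m)}
\le K\;v\cdot V(m)^{-1}v.
\end{equation}
As $0\le\ell_i\le K$ on $A$, we have
$\nabla\ell_i\cdot V(m)\nabla\ell_i\le\int\ell_i^2\,dP_m\le K\ell_i(m)$. The right
inequality now follows from the Cauchy-Schwarz inequality.

For the left one we may take $m$ generic. By \eqref{flag} and the half-space
property, $S_{k-1}$ is the affine hull of a proper face for $1\le k\le d$. It is
therefore an intersection of facet hyperplanes, and some $\ell_{i_k}$ vanishes on
$S_{k-1}$ but not at $y_k$. With $v=\sum_kv_k(y_k-y_0)$, the numbers
$$
w_k=\nabla\ell_{i_k}\cdot v=\sum_{j\ge k}\ell_{i_k}(y_j)v_j
$$
are obtained from the $v_j$ by an invertible triangular matrix. Only finitely many
such matrices occur, so $v_k^2\le K\sum_{j\ge k}w_j^2$. On the other hand, for
$j\ge k$,
$$
\ell_{i_j}(m)=\int\ell_{i_j}\,dP_m\le KP_m(A\setminus S_{k-1})\le Kp_m(y_k)
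$$
by the first bound in \eqref{flagbounds}. The second bound then gives
$$
v\cdot V(m)^{-1}v\le K\sum_{k=1}^d\sum_{j\ge k}\frac{w_j^2}{p_m(y_k)}
\le K\sum_{j=1}^d\frac{w_j^2}{\ell_{i_j}(m)},
$$
which proves \eqref{hess}.
\end{proof}

Without the half-space property we use a curved Gaussian family.

\begin{proposition}\label{prop:gauss}
For every finite support $A$ and all small $\delta>0$ there is a
$K\sqrt{\log(1/\delta)}$-dual on $M_\delta$ satisfying (ML) and (KL).
\end{proposition}

\begin{proof}
Put $R=\log(1/\delta)$. We first show that $|\theta(m)|\le KR$ on $M_\delta$; see
Straszak and Vishnoi (2019) for related logarithmic bounds. The function
$$
g(u)=\max_i\ \min_{x\in A,\ \ell_i(x)>0}\Big(\max_{y\in A}u\cdot y-u\cdot x\Big)
$$
is continuous and positively homogeneous. It is positive for $u\ne0$, because the
maximizers of $u\cdot y$ lie in a common facet. So $g(u)\ge c|u|$. If
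$m\in M_\delta$ and $i$ attains the maximum for $u=\theta(m)$, then
$\delta\le\ell_i(m)\le Ke^{-c|\theta(m)|}$, as required.

Consequently $\log(p_a(x)/p_b(x))\le KR$ for $a,b\in M_\delta$. The ratio
$\psi(r,1)/(\sqrt r-1)^2$ extends continuously to $[0,\infty)$, is at least $1$,
and is asymptotic to $\log r$ at infinity. Since
$J_a(b)=\sum_x\psi(p_a(x),p_b(x))$, we obtain the familiar comparison between KL
divergence and Hellinger distance. In terms of the continuous injective map
$\Phi(a)=R^{1/4}(\sqrt{p_a(x)})_{x\in A}$ it reads
\begin{equation}\label{phi}
\frac{J_a(b)}{K\sqrt R}\le|\Phi(a)-\Phi(b)|^2\le\sqrt R\,J_a(b),
\qquad a,b\in M_\delta.
\end{equation}

Let $Q_a$ be the Gaussian law on $\R^A$ with mean $\Phi(a)$ and identity
covariance. These densities have the regularity in (ML). An MLE is a point
$T_n\in M_\delta$ for which $\Phi(T_n)$ is nearest to the sample mean, and we take
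the lexicographically first one. Let $E_b$ be the set of those $y\in\R^A$ for
which $\Phi(b)$ is a nearest point of $\Phi(M_\delta)$. We claim that $T_n$ obeys
the LDP with rate function
$$
I_a(b)=\tfrac12\dist(\Phi(a),E_b)^2.
$$

The set $\{(b,y):y\in E_b\}$ is closed and $M_\delta$ is compact. Hence $I_a$ is
lower semi-continuous, and $\bigcup_{b\in E}E_b$ is closed whenever $E$ is closed.
The upper bound thus follows from Cram\'er's theorem. For the lower bound let $U$
be open, $b\in U$ and $y\in E_b$. For $0<r<1$, the point $y_r=y+r(\Phi(b)-y)$ has
$\Phi(b)$ as its only nearest point. By compactness, $T_n\in U$ whenever the
sample mean is close enough to $y_r$. So
$\liminf n^{-1}\log Q_a^n(T_n\in U)\ge-\frac12|y_r-\Phi(a)|^2$, and the claim
follows by letting $r\to0$.

Now $\Phi(b)\in E_b$, and every $y\in E_b$ satisfies
$|\Phi(b)-\Phi(a)|\le2|y-\Phi(a)|$. Therefore
$$
\tfrac18|\Phi(a)-\Phi(b)|^2\le I_a(b)\le\tfrac12|\Phi(a)-\Phi(b)|^2
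=D(Q_b\|Q_a),
$$
and \eqref{phi} ends the proof.
\end{proof}

\paragraph{Proof of the upper bounds in Theorem \ref{th:main}.}
Part a.\ follows from Proposition \ref{prop:guillemin} and Lemmas
\ref{lem:landau} and \ref{lem:nef}. The upper bound in b.\ is Proposition
\ref{prop:gauss}. \hfill$\square$

\begin{corollary}
If $\lambda$ has finite support $A$, the following statements are equivalent.
\begin{itemize}
\item[a.] $A$ has the half-space property.
\item[b.] Some cumulant generating function is finite on $M_0$ and has there a
Hessian between two positive multiples of $V^{-1}$.
\item[c.] $\mathcal L(M_0)<\infty$.
\item[d.] $\kappa^*$ is in the Zygmund class, that is, $\Delta(a,b)/|a-b|$ is
bounded over distinct $a,b\in M_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Statement a.\ implies b.\ by \eqref{hess} and the construction in Lemma
\ref{lem:landau}, and b.\ implies c.\ by Lemma \ref{lem:nef}. Under c., Lemmas
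\ref{lem:hell} and \ref{lem:holder} give d.\ for small $|a-b|$, and the
boundedness of $\kappa^*$ on $M_0$ covers the other pairs. Finally d.\ implies a.\
by Lemma \ref{lem:bad}.
\end{proof}

In particular, without the half-space property no positive multiple of $\kappa^*$
is a cumulant generating function, whatever the weights of the atoms.

\section{Hierarchical log-linear models}\label{sec:hier}

We now apply the criterion to contingency tables, for which we refer to Lauritzen
(1996). Consider finitely many variables $x_v\in\{0,\ldots,n_v-1\}$, with
$n_v\ge2$. Let $\Gamma$ be a collection of sets of variables which contains the
singletons and is closed under taking subsets. Its two-element members are the
edges of a graph. Let $\mathcal F$ be the linear span of the functions that depend
only on the variables in some $\gamma\in\Gamma$. The hierarchical model consists
of the laws proportional to $e^f$, $f\in\mathcal F$. A basis $1,f_1,\ldots,f_d$ of
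$\mathcal F$ identifies the cells of the table with a set $A\subset\R^d$, and
$\mathcal F$ with the affine functions on $A$. We take for $\lambda$ the counting
measure. The mean $a$ of any law on $A$ determines its marginals $a_\gamma$,
$\gamma\in\Gamma$, as affine functions of $a$.

The model is \emph{decomposable} if the graph is chordal and $\Gamma$ consists of
all its complete sets. In this case the maximal cliques
$\gamma_1,\ldots,\gamma_k$ can be ordered so that each separator
$\sigma_j=\gamma_j\cap(\gamma_1\cup\cdots\cup\gamma_{j-1})$, $j\ge2$, is a proper
subset both of $\gamma_j$ and of an earlier clique. The separators are non-empty
if the graph is connected. Moreover $p_a=\prod_ja_{\gamma_j}/\prod_ja_{\sigma_j}$,
so that, writing $\Ent$ for the Shannon entropy,
\begin{align}
\kappa^*(a)&=-\sum_{j=1}^k\Ent(a_{\gamma_j})+\sum_{j=2}^k\Ent(a_{\sigma_j}),
\label{decent}\\
J_a(b)&=\sum_{j=1}^kD(a_{\gamma_j}\|b_{\gamma_j})
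-\sum_{j=2}^kD(a_{\sigma_j}\|b_{\sigma_j}).\label{decKL}
\end{align}

\begin{theorem}\label{th:hier}
For a hierarchical log-linear model the following statements hold.
\begin{itemize}
\item[a.] If the model is not decomposable, then $\mathcal L(M_0)=\infty$ and
$\mathcal L(M_\delta)$ has exact order $\sqrt{\log(1/\delta)}$ as $\delta\to0$.
\item[b.] If it is decomposable with $k$ maximal cliques, there is a
$\sqrt k$-dual on $M_0$ satisfying (ML) and (KL).
\item[c.] If in b.\ the graph is connected and all $n_v\ge3$, then
$\frac12\sqrt{k\log2}\le\mathcal L(M_0)\le\sqrt k$.
\end{itemize}
\end{theorem}

\begin{proof}
For a.\ we show that the half-space property fails. We first construct a
non-negative $\pi\in\mathcal F$ whose zero set $\Omega$ is a copy of $\{0,1\}^r$,
with $r\ge3$, on which $\mathcal F$ restricts to the span of the functions of at
most $r-1$ coordinates.

If some complete set is not in $\Gamma$, take a minimal one. It has $r\ge3$
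elements, and all its proper subsets are in $\Gamma$. Let $\pi$ count the
variables in this set whose value exceeds $1$, together with the variables outside
it whose value is not $0$. Otherwise the graph has a chordless cycle
$v_1,\ldots,v_s$ with $s\ge4$. Define $\pi$ in the same way for the vertex set of
the cycle, and add the number of indices $3\le j<s$ with
$x_{v_j}\ne x_{v_{j+1}}$. Then $x_{v_1},x_{v_2},x_{v_3}$ are coordinates on
$\Omega$. Each member of $\Gamma$ meets the cycle within an edge, and the edges
$v_1v_2$, $v_2v_3$, $v_sv_1$ give all three pairs of coordinates. So the
requirement holds with $r=3$.

In both cases the restrictions of $\mathcal F$ to $\Omega$ are precisely the
functions whose sums over the even and over the odd points of $\{0,1\}^r$ agree.
Choose distinct odd points $z,z',z''$. Some $f\in\mathcal F$ equals $1$ at the
even points, $2^{r-1}$ at $z$, and $0$ at the other odd points. For large $N$ the
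set $A'=\{f-N\pi\ge1\}$ consists of the even points and $z$. Another element of
$\mathcal F$ restricts to $\mathbf 1_{\{z'\}}-\mathbf 1_{\{z''\}}$ on $\Omega$,
which shows that $z'\notin\aff A'$. However, the even and the odd points have the
same barycentre in $\R^d$, so every face containing $A'$ contains $z'$. Thus
$\aff A'$ is not the affine hull of a face, and Theorem \ref{th:main} applies.

For b., formula \eqref{decKL} and the monotonicity of the KL divergence under
marginalization give
$$
J_a(b)\le\sum_{j=1}^kD(a_{\gamma_j}\|b_{\gamma_j})\le kJ_a(b).
$$
This is \eqref{compare} with $\alpha=1$ and $\beta=k$, where the $\ell_i(a)$ are
the probabilities of the cells of all the clique marginals. Lemmas
\ref{lem:landau} and \ref{lem:nef} give the dual.

For c.\ we define two laws $P^+$ and $P^-$ on the cells with all coordinates in
$\{1,2\}$. For $j=1,\ldots,k$ in turn, draw the new variables of $\gamma_j$
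uniformly, subject to $\sum_{v\in\gamma_j}x_v$ being even for $P^+$ and odd for
$P^-$. By induction each separator marginal is uniform, and each clique marginal
is uniform on the prescribed parity class. Let $\delta_0$ be the unit mass at the
zero cell and let $P^u$ be the uniform law on $A$. For
$\varepsilon,\eta\in(0,1)$, let $o,a^+,a^-\in M_0$ be the means of
$$
(1-\eta)\delta_0+\eta P^u\qquad\text{and}\qquad
(1-\eta)\big((1-\varepsilon)\delta_0+\varepsilon P^\pm\big)+\eta P^u.
$$
Let $\eta\to0$. Since the separators are non-empty, each divergence in the
expression \eqref{decKL} for $J_o(a^\pm)$ tends to $-\log(1-\varepsilon)$. Hence so
does $J_o(a^\pm)$ itself. The points $a^+$ and $a^-$ have equal separator
marginals, while in the limit averaging them raises each clique entropy by
$\varepsilon\log2$. So $\Delta(a^+,a^-)\to k\varepsilon\log2$ by \eqref{decent}.

For any $L$-dual on $M_0$ we have $H(a^+,a^-)\le H(o,a^+)+H(o,a^-)$. Thus
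\eqref{sandwich} gives, for small $\varepsilon$,
$$
k\varepsilon\log2\le-L\log\big(1+4L\log(1-\varepsilon)\big).
$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $k\log2\le4L^2$.
\end{proof}

\begin{example}\rm
The smallest model in case a.\ is the $2\times2\times2$ table with no three-factor
interaction, that is, the Ising model on a triangle with arbitrary fields and
couplings. Case c.\ includes the non-homogeneous Markov chains with three states
and $k$ transitions. They have an $L$-dual for each length, but no $L$ serves for
all lengths, and $L=1$ is impossible for $k\ge6$.
\end{example}

\section{Exact duality for general regular families}\label{sec:exact}

We finally return to an arbitrary regular measure $\lambda$. Lemma \ref{lem:hell}
shows that the existence of a dual measure, assumed in Corollary 4.1 of Macci and
Piccioni (2021), is necessary for \eqref{exact}, whatever the model and the
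estimator. The link between optimal rates and closure under geometric averages,
on which the proof rests, goes back to Kester and Kallenberg (1986).

\begin{proposition}
Let $\lambda$ be regular, and suppose that there is a $1$-dual on $M_0$ satisfying
(KL). Then $\kappa^*$ is the cumulant generating function of a measure on $\R^d$.
\end{proposition}

\begin{proof}
By (KL) the $Q_a$ are mutually absolutely continuous. Let $\omega$ be one of them
and let $q_a=dQ_a/d\omega$. Fix $a,b\in M_0$ and $0<t<1$, and let $\tilde Q$ have
density $q_a^{1-t}q_b^t/Z_t(a,b)$. By (KL), \eqref{bary} and Lemma \ref{lem:hell},
\begin{align*}
D(Q_{a_t}\|\tilde Q)
&=(1-t)D(Q_{a_t}\|Q_a)+tD(Q_{a_t}\|Q_b)+\log Z_t(a,b)\\
&\le\Delta_t(a,b)+\log Z_t(a,b)\le0.
\end{align*}
Hence $Q_{a_t}=\tilde Q$ and $\log Z_t(a,b)=-\Delta_t(a,b)$. This says that
$a\mapsto\log q_a+\kappa^*(a)$ is an affine map from $M_0$ to the space of
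measurable functions modulo null sets. So it has the form $a\cdot\xi+\xi_0$, with
$\xi$ and $\xi_0$ measurable. Let $\tilde\kappa$ be the cumulant generating
function of the image of $e^{\xi_0}\omega$ under $\xi$. Then
$\tilde\kappa=\kappa^*$ on $M_0$.

If $\tilde\kappa$ were finite at a point outside $C$, some point of $\partial C$
would be interior to its domain. This is impossible, since $|\nabla\kappa^*|$
diverges there. Thus $\tilde\kappa$ and $\kappa^*$ are lower semi-continuous
convex functions which agree on $M_0$ and are infinite outside $C$. They
therefore coincide.
\end{proof}

We do not know whether the same conclusion holds for $1$-duals satisfying only
(ML), nor what replaces the half-space property when the support is infinite.

\end{document}
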